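# Trajectory Reuse Accelerates Policy Gradients Even When Importance Weights Have Infinite Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced *policy gradient* (PG) methods reach $\mathbb E\|\nabla J\|^2\le\epsilon$ with $\mathcal O(\epsilon^{-3/2})$ trajectories. By reusing old trajectories, Montenegro et al. (2025) lowered this to $\widetilde{\mathcal O}(Dd/\epsilon)$ for policies with $d$ parameters. Their result requires a known bound $D$ on the second moment of the *importance weights* (IWs) between any two policies. We drop this requirement and determine what reuse can achieve under weaker moment conditions. If the IWs relative to the initial policy have a bounded moment of order $\beta\in(1,2)$, our algorithm has sample complexity of order $\epsilon^{-a(\beta)}$, up to logarithms, where
$$a(\beta)=1+\frac{(2-\beta)^2}{4-2(2-\beta)^2}.$$
This improves on $\epsilon^{-3/2}$ for every $\beta>1$. For example, $a(3/2)=15/14$. The algorithm needs neither the order of the moment nor its bound. A lower bound against all algorithms and all behavioral policies shows that the exponent is optimal once $d$ is logarithmic in $1/\epsilon$. Both bounds extend to general tail conditions, where they match up to logarithms and a factor of at most $d$.

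## 1. Introduction

PG methods maximize the expected return $J(\theta)$ of a parametric policy by following estimates of its gradient. Since $J$ is generally non-concave, they are compared by the number of trajectories they need to reach $\mathbb E\|\nabla J(\theta)\|^2\le\epsilon$. REINFORCE (Williams, 1992) needs $\mathcal O(\epsilon^{-2})$. Recursive variance reduction brings this to $\mathcal O(\epsilon^{-3/2})$ (Xu et al., 2020), and Paczolay et al. (2024) obtain the same rate with no condition on the IWs. Cesani et al. (2026) study related estimators for global optimality under gradient domination, which we do not assume.

Montenegro et al. (2025) showed that storing trajectories gives a further gain. Their main theorem yields $\widetilde{\mathcal O}(Dd/\epsilon)$ when all past data are reused. It assumes that every pair of policies has $\chi^2$-divergence at most $D-1$, and the algorithm uses $D$ to set its coefficients. The assumption fails even for softmax policies, and they list its relaxation as an open problem. Table 1 summarizes these results.

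| Method | Condition on the IWs | Sample complexity |
|---|---|---|
| REINFORCE | none | $\epsilon^{-2}$ |
| Paczolay et al. (2024) | none | $\epsilon^{-3/2}$ |
| Montenegro et al. (2025) | second moment, all pairs, known bound | $\epsilon^{-1}$ |
| **This work** | moment $\beta\in(1,2]$, one reference policy, unknown bound | $\epsilon^{-a(\beta)}$ |
| **This work**, polynomial time | as in the previous row | $\epsilon^{-(2-\beta/2)}$ |
| **This work**, finitely many actions | none | $\epsilon^{-1}$ |
| **This work**, lower bound | moment $\beta$, all pairs, known bound | $\epsilon^{-a(\beta)}$ |

*Table 1. Dependence on $\epsilon$, up to logarithms.*

**Original Contributions.** We study the following question:

*How much can trajectory reuse help when the IWs have unbounded variance?*

- **Estimator and algorithm.** We estimate the light part of the IWs from stored data and the heavy part from fresh data. A global search supplies the starting point (Sections 3–5).
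- **Sample complexity.** We prove one bound that assumes only regularity of the policy and adapts to the actual tail of the IWs (Theorem 6.1). It gives all our upper bounds in Table 1.
- **Optimality.** For each tail condition in a general family, we identify the rate and prove a lower bound that matches it up to logarithms and a factor of at most $d$ (Theorems 6.3 and 6.4).

All proofs are in the appendices.

## 2. Background and Notation

**Notation.** We write $[n]=\{1,\dots,n\}$ and $B(\theta,r)$ for a closed Euclidean ball. Norms are Euclidean or operator norms. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Policy Gradients.** We consider a Markov decision process (MDP) with finite horizon $T$ and policies $\pi_\theta$, $\theta\in\mathbb R^d$. A trajectory $\tau$ has density $p_\theta(\tau)$ and a possibly discounted return with $|R(\tau)|\le\bar R$. The objective is $J(\theta)=\mathbb E_{p_\theta}R$. We keep the regularity assumption of Montenegro et al. (2025).

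**Assumption 2.1 (Regular policy).** For all $\theta,s,a$, we have $\|\nabla\log\pi_\theta(a|s)\|\le L_1$ and $\|\nabla^2\log\pi_\theta(a|s)\|\le L_2$.

Let $g_\theta(\tau)$ be the single-trajectory REINFORCE or GPOMDP estimator, so that $\mathbb E_{p_\theta}g_\theta=\nabla J(\theta)$. Assumption 2.1 gives constants with
$$\|g_\theta\|\le G,\qquad \|\nabla g_\theta\|\le G_2,\qquad \|\nabla\log p_\theta\|\le\Lambda:=TL_1 .$$
For REINFORCE one may take $G=\bar RTL_1$ and $G_2=\bar RTL_2$. Differentiating under the integral shows that $J$ is $\bar R\Lambda$-Lipschitz and $L$-smooth, where $L:=G\Lambda+G_2$.

**Importance Weights.** Let $\theta_0$ be the initial parameter and $w_\theta=p_\theta/p_{\theta_0}$. Ratios of trajectory densities are computable because the transition densities cancel. The *tail profile* is
$$\kappa(M):=\sup_\theta\mathbb E_{p_\theta}\min\{1,w_\theta/M\}\quad(M>0),\qquad\kappa(0):=1 .$$
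For $\beta\in(1,2]$ and $D\ge1$, the *moment condition* is
$$\sup_\theta\mathbb E_{p_{\theta_0}}[w_\theta^\beta]\le D^{\beta-1}.\tag{1}$$
It implies $\kappa(M)\le(D/M)^{\beta-1}$. The assumption of Montenegro et al. implies (1) with $\beta=2$.

For example, consider a one-step problem in which state $s$ offers $N(s)$ actions and $\pi_{\theta_0}$ is uniform. Then (1) holds with $D^{\beta-1}=\mathbb E[N(s)^{\beta-1}]$, which can be finite for every $\beta<2$ and infinite for $\beta=2$.

**Coverage.** We also use the following quantity of McMahan and Streeter (2009), which may be infinite:
$$C_{\rm cov}:=\sup_{F\subset\mathbb R^d\text{ finite}}\int\max_{\theta\in F}p_\theta(\tau)\,d\tau .$$
For a finite action set $\mathcal A$, comparison with the uniform policy gives $C_{\rm cov}\le|\mathcal A|^T$.

## 3. Challenges of Heavy-Tailed Weights

This section motivates the algorithm. Its rate calculations are informal and are not used in the proofs.

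**Truncation Bias.** Fix $M\ge0$ and set $b_\theta:=w_\theta/(M+w_\theta)\in[0,1]$.

**Fact 3.1.** We have $\nabla J(\theta)=\ell(\theta)+e(\theta)$, where
$$\ell(\theta):=\mathbb E_{p_{\theta_0}}[Mb_\theta g_\theta],\qquad e(\theta):=\mathbb E_{p_\theta}[b_\theta g_\theta].$$
Moreover, $\mathbb E_{p_\theta}b_\theta\le\kappa(M)$.

Both claims follow from $w_\theta(1-b_\theta)=Mb_\theta$ and $b_\theta\le\min\{1,w_\theta/M\}$.

Up to the factor $M/(M+1)$, the weight $Mb_\theta$ is the power-mean weight of Metelli et al. (2021), which Montenegro et al. use. Their analysis bounds the bias of this weight. Under (1), making the bias of order $\sqrt\epsilon$ and the variance of order $\epsilon$ costs $\epsilon^{-\beta/(2\beta-2)}$ trajectories. For $\beta\le3/2$, this is no better than discarding the data.

**Choosing What to Reuse.** We instead estimate $e(\theta)$ from fresh trajectories. The light part $\ell$ costs about $M\kappa(M)/\epsilon$ stored trajectories, paid once. The heavy part $e$ costs about $\kappa(M)/\epsilon$ fresh trajectories per unit of distance traveled. For a path of length $K$, the right threshold is therefore $M\approx K$.

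**Shortening the Path.** An ascent of height $\Gamma$ at slope $\sqrt\epsilon$ has length $K=\Gamma/\sqrt\epsilon$. Off-policy value estimates can first reduce the height to $\Gamma\approx n^{-(\beta-1)/\beta}$. Solving $n=K\kappa(K)/\epsilon$ then gives $n=\epsilon^{-a(\beta)}$.

Both steps matter. At $\beta=3/2$, splitting alone gives exponent $5/4$, the warm start alone gives $9/8$, and together they give $15/14$.

## 4. Split Estimator and Algorithm

Let $n\ge2$ be a power of two, and set
$$\mathcal D=\{1,2,4,\dots,n\},\qquad r=\frac{n^2G}{L},\qquad\varrho=\frac G{nL},\qquad H=d\log(15n^4).$$
To track changes in the heavy part, we use
$$\xi_{\theta,\theta'}(\tau):=\frac{p_{\theta'}b_{\theta'}g_{\theta'}-p_\theta b_\theta g_\theta}{(p_\theta+p_{\theta'})/2}(\tau).$$

> **Ascend$(\theta_1,M,q,\zeta)$.**
> 1. Store $n$ trajectories $\tau_i\sim p_{\theta_0}$ and define $\hat\ell(\theta)=\frac1n\sum_iMb_\theta(\tau_i)g_\theta(\tau_i)$.
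> 2. For $t\in[n]$:
>    - If $q$ divides $t-1$, let $\hat e_t$ be the mean of $b_{\theta_t}g_{\theta_t}$ over $q$ fresh trajectories from $p_{\theta_t}$.
>    - Otherwise, draw $\tau\sim(p_{\theta_{t-1}}+p_{\theta_t})/2$ and set $\hat e_t=\hat e_{t-1}+\xi_{\theta_{t-1},\theta_t}(\tau)$.
>    - Set $v_t=\hat\ell(\theta_t)+\hat e_t$ and $\theta_{t+1}=\theta_t+\zeta v_t$.
> 3. Return $\theta_t$ for a uniformly random $t\in[n]$.

> **Search$(A)$.**
> 1. Draw $i$ uniformly from $[n]$. Let $F$ be a maximal $\varrho$-separated subset of $B(\theta_0,ir)$.
> 2. For $t\in[n]$, let $y_t(\theta)\propto\exp(-A^{-1}\sum_{s<t}X_s(\theta))$ be a distribution on $F$. Draw $\tau\sim\mu_t:=\frac12p_{\theta_0}+\frac12\sum_\theta y_t(\theta)p_\theta$ and set
> $$X_t(\theta)=\frac{p_\theta(\tau)}{\mu_t(\tau)}\cdot\frac{\bar R-R(\tau)}{2\bar R}.$$
> 3. Return a draw from $\frac1n\sum_ty_t$.

> **Algorithm 1 (Split-PG).**
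> 1. For every $A,q,j\in\mathcal D$ and $M\in\mathcal D\cup\{0\}$, compute the candidate Ascend$($Search$(A),M,q,1/(4Lj))$. Let $N$ be the number of candidates.
> 2. Estimate the gradient at each candidate from $nN$ fresh on-policy trajectories.
> 3. Return the candidate $\theta_{\rm OUT}$ whose estimate has the smallest norm.

Split-PG uses at most $4nN+nN^2=\mathcal O(n\log^8n)$ trajectories. Its *search-free variant* replaces Search$(A)$ by $\theta_0$. That variant needs only $\widetilde{\mathcal O}(n^2)$ evaluations of trajectory likelihood ratios and scores.

The components have the following origins.

- Adding a correction to truncated IWs appears in ACER (Wang et al., 2017), where a critic supplies the correction.
- The recursion for $\hat e_t$ is that of SARAH and SPIDER (Nguyen et al., 2017; Fang et al., 2018), with the defensive sampling of Paczolay et al. (2024).
- Search is EXP4 (Auer et al., 2002), studied in this feedback model by Eldowa et al. (2024). Papini et al. (2019) studied global policy search under moment conditions.
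- Starting local search from a globally selected point goes back to Aldous (1983). Lowy et al. (2024) use the idea for private stationary points.

## 5. Split Estimator Concentration

Assumption 2.1 is in force throughout. The iterates depend on the stored data, so the light part needs a uniform bound. Like Montenegro et al., we obtain it by covering.

**Lemma 5.1 (Light part).** For $\theta_1$ independent of the stored trajectories,
$$\mathbb E\sup_{\theta\in B(\theta_1,r)}\|\hat\ell(\theta)-\ell(\theta)\|^2\le CG^2\,\frac{MH}n\Big(\kappa(M)+\frac{MH}n\Big).$$

For the heavy part, the tail mass multiplies both the variance and the squared smoothness constant. This makes fresh data cheap.

**Lemma 5.2 (Heavy part).** We have $\mathbb E_{p_\theta}\|b_\theta g_\theta\|^2\le G^2\kappa(M)$. If $\tau\sim(p_\theta+p_{\theta'})/2$ and $\xi=\xi_{\theta,\theta'}(\tau)$, then $\|\xi\|\le2G$ and
$$\mathbb E\xi=e(\theta')-e(\theta),\qquad\mathbb E\|\xi\|^2\le4L^2\kappa(M)\|\theta-\theta'\|^2 .$$

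The quality of the starting point is measured by
$$\Gamma:=\min\Big\{1,\ \inf_{A\ge1}\Big[\frac{AH}n+\min\Big\{\kappa(A),\frac{C_{\rm cov}}A\Big\}\Big]\Big\}.$$

**Lemma 5.3 (Warm start).** For some $A\in\mathcal D$, the output $\theta_1$ of Search$(A)$ satisfies
$$\mathbb E\Big[\sup_{B(\theta_1,r)}J-J(\theta_1)\Big]\le7\bar R\,\Gamma .$$

## 6. Convergence and Sample Complexity

Our first theorem makes no assumption on the IWs.

**Theorem 6.1 (Adaptive guarantee).** Under Assumption 2.1, for every $M\in\{0\}\cup[1,n]$, Split-PG satisfies
$$\mathbb E\|\nabla J(\theta_{\rm OUT})\|^2\le C\left[\frac{G^2+L\bar R\Gamma}n+\Big(\frac{GL\bar R\,\Gamma\,\kappa(M)}n\Big)^{2/3}+G^2\frac{MH}n\Big(\kappa(M)+\frac{MH}n\Big)\right].$$
The search-free variant satisfies the same bound with $\Gamma$ replaced by $1$.

Call $\psi:(0,\infty)\to(0,\infty)$ a *tail function* if $\psi$ is nondecreasing, $\psi(x)/x$ is nonincreasing, and $\psi(1)\le1$.

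**Assumption 6.2 (Tail condition).** For a tail function $\psi$, $\ \sup_\theta\mathbb E_{p_\theta}\psi(w_\theta)\le1$.

Condition (1) is the case $\psi(x)=(x/D)^{\beta-1}$. Put $\bar\kappa=\min\{1,1/\psi\}$, and let $A_n,K_n$ be the unique positive solutions of
$$A_n=n\,\bar\kappa(A_n),\qquad K_n^3\,\bar\kappa(K_n)=A_n^2/n .\tag{2}$$
These are the thresholds used by the search and by the ascent. The *rate function* is
$$\mathcal E_\psi(n):=\Big(\frac{\bar\kappa(A_n)\,\bar\kappa(K_n)}n\Big)^{2/3}.$$
It lies between $1/n$ and $n^{-2/3}$, and $n\mathcal E_\psi(n)$ is nondecreasing (Lemma B.1).

**Theorem 6.3 (Upper bound).** Under Assumptions 2.1 and 6.2, with $\psi_H(x):=\psi(x/H)$, Split-PG satisfies
$$\mathbb E\|\nabla J(\theta_{\rm OUT})\|^2\le C(G^2+L\bar R)\,\mathcal E_{\psi_H}(n)\le C(G^2+L\bar R)\,H\,\mathcal E_\psi(n).$$

**Theorem 6.4 (Lower bound).** Let $\psi$ be a tail function with $\psi(1)<1$, and let $d\ge5$ and $n\ge2$ be integers. There are a policy class on $\mathbb R^d$ with $L_1=L_2=1$ and a finite family of finite MDPs with $T=2$ and $\bar R=1$ such that:

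1. In every MDP of the family, $\mathbb E_{p_\theta}\psi(p_\theta/p_{\theta'})\le1$ for all pairs $\theta,\theta'$.
2. Every algorithm that collects $n$ trajectories, using arbitrary adaptively chosen behavioral policies, satisfies on some MDP of the family
$$\mathbb E\|\nabla J(\theta_{\rm OUT})\|^2\ge\frac{c\,(1-\psi(1))^2}{n^{C/d}\log^C(en)}\,\mathcal E_\psi(n).$$

The factor $n^{C/d}$ is bounded by a constant when $d\ge\log n$.

**Corollary 6.5 (Sample complexity).** Suppose Assumption 2.1 holds. Treat $G,L,\bar R,\beta$ as constants, let $\epsilon\le1$, and put $z=\beta(4-\beta)$, so that $a(\beta)=z/(2z-4)$. The following bounds concern the number of trajectories needed for $\mathbb E\|\nabla J(\theta_{\rm OUT})\|^2\le\epsilon$.

- **(a)** Under (1) with $\beta<2$, Split-PG needs
$$\widetilde{\mathcal O}\Big((Dd)^{\frac{2(\beta-1)}{z-2}}\,\epsilon^{-a(\beta)}\Big).$$
If $D\ge2$, $\epsilon$ is small enough in terms of $D$ and $\beta$, and $d\ge\log(1/\epsilon)$, then every algorithm needs $\widetilde\Omega\big(D^{\frac{2(\beta-1)}{z-2}}\epsilon^{-a(\beta)}\big)$ in the worst case.
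- **(b)** Under (1) with $\beta=2$, Split-PG needs $\widetilde{\mathcal O}((Dd)^{1/3}/\epsilon)$. Without (1), the same bound holds with $C_{\rm cov}$ in place of $D$.
- **(c)** Under (1), the search-free variant needs $\widetilde{\mathcal O}\big((Dd)^{\beta-1}\epsilon^{-(2-\beta/2)}\big)$.

**Strengths.** One algorithm attains (a) and (b) without knowing which condition holds. At $\beta=2$, part (c) recovers the full-reuse rate of Montenegro et al. in polynomial time, with one reference policy and unknown $D$. Losing the second moment costs little at first, since $a(\beta)-1$ is quadratic in $2-\beta$. For finite action sets, including softmax policies with bounded features, the rate $1/\epsilon$ needs no divergence assumption.

**Limitations.** Search takes time exponential in $d$, and we do not know whether exponent $a(\beta)$ is attainable in polynomial time for $\beta<2$. The upper and lower bounds can differ by a factor of up to $d$. For fixed $d$, the lower bound determines the exponent only to within $\mathcal O(1/d)$. We do not treat sliding windows, and we report no experiments.

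**Comparison with the Existing Lower Bound.** The $\Omega(\epsilon^{-3/2})$ bound of Paczolay et al. holds in a black-box model that hides states and actions. Theorem 6.4 reveals whole trajectories and the policy class, so it permits unlimited reuse.

It also shows that bounded KL divergence is too weak to give a polynomial gain. Take $\psi(x)=\frac12\log(e+x)$. All pairwise KL divergences in the hard family are then at most $2$, while $\mathcal E_\psi(n)\ge n^{-2/3}\log^{-4/3}(e+n)$.

## 7. Conclusion

Trajectory reuse improves the exponent of PG methods as soon as the IWs have a bounded moment of order greater than one. The optimal rate combines two tail factors: one from choosing the starting point and one from collecting fresh data only for the heavy part of the gradient. The exact dependence on dimension and the best polynomial-time rate remain open.

## References

- Aldous, D. (1983). Minimization algorithms and random walk on the $d$-cube. *Annals of Probability*.
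- Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N., Woodworth, B. (2023). Lower bounds for non-convex stochastic optimization. *Mathematical Programming*.
- Auer, P., Cesa-Bianchi, N., Freund, Y., Schapire, R. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*.
- Cesani, L., Papini, M., Restelli, M. (2026). Variance-reduced policy gradient is nearly minimax-optimal. arXiv:2610.13692.
- Eldowa, K., Cesa-Bianchi, N., Metelli, A. M., Restelli, M. (2024). Information capacity regret bounds for bandits with mediator feedback. arXiv:2402.10282.
- Fang, C., Li, C. J., Lin, Z., Zhang, T. (2018). SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*.
- Hollender, A., Zampetakis, M. (2023). The computational complexity of finding stationary points in non-convex optimization. *COLT*.
- Lowy, A., Ullman, J., Wright, S. (2024). How to make the gradients small privately. arXiv:2402.11173.
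- McMahan, H. B., Streeter, M. (2009). Tighter bounds for multi-armed bandits with expert advice. *COLT*.
- Metelli, A. M., Russo, A., Restelli, M. (2021). Subgaussian and differentiable importance sampling for off-policy evaluation and learning. *NeurIPS*.
- Montenegro, A., Mansutti, F., Mussi, M., Papini, M., Metelli, A. M. (2025). Reusing trajectories in policy gradients enables fast convergence. arXiv:2506.06178; *ICML* 2026.
- Nguyen, L., Liu, J., Scheinberg, K., Takáč, M. (2017). SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*.
- Paczolay, G., Papini, M., Metelli, A. M., Harmati, I., Restelli, M. (2024). Sample complexity of variance-reduced policy gradient: weaker assumptions and lower bounds. *Machine Learning*. We refer to the version arXiv:2610.03165.
- Papini, M., Metelli, A. M., Lupo, L., Restelli, M. (2019). Optimistic policy optimization via multiple importance sampling. *ICML*.
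- Vavasis, S. (1993). Black-box complexity of local minimization. *SIAM Journal on Optimization*.
- Wang, Z., et al. (2017). Sample efficient actor-critic with experience replay. *ICLR*.
- Williams, R. (1992). Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*.
- Xu, P., Gao, F., Gu, Q. (2020). Sample efficient policy gradient methods with recursive variance reduction. *ICLR*.

## A. Proofs of Section 5

We use two elementary facts. A maximal $\varrho$-separated subset of a ball of radius $r'$ is a $\varrho$-net of size at most $(1+2r'/\varrho)^d$. Also, $\nabla\log b_\theta=(1-b_\theta)\nabla\log p_\theta$, so $\|\nabla\log b_\theta\|\le\Lambda$.

**Proof of Lemma 5.1.** The summand $Mb_\theta g_\theta$ has norm at most $GM$ and is $ML$-Lipschitz in $\theta$. Since $Mb_\theta\le w_\theta$,
$$\mathbb E_{p_{\theta_0}}\|Mb_\theta g_\theta\|^2\le G^2M\,\mathbb E_{p_{\theta_0}}[w_\theta b_\theta]\le G^2M\kappa(M).$$

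Condition on $\theta_1$. Take a $\varrho$-net of $B(\theta_1,r)$ and a $\frac12$-net of the unit sphere. They give at most $(1+2n^3)^d5^d\le e^H$ pairs. Apply Bernstein's inequality to each pair. With probability at least $1-e^{-x}$,
$$\sup_{B(\theta_1,r)}\|\hat\ell-\ell\|\le2G\sqrt{\frac{2M\kappa(M)(H+x)}n}+\frac{8GM(H+x)}{3n}+2ML\varrho .$$
The last term equals $2GM/n$. Squaring and integrating the tail in $x$ proves the claim. ∎

**Proof of Lemma 5.2.** The first claim follows from $b_\theta^2\le b_\theta$. The mean of $\xi$ and the bound $\|\xi\|\le2G$ follow from its definition.

Put $f=p_\theta b_\theta$, $f'=p_{\theta'}b_{\theta'}$ and $\delta=\|\theta-\theta'\|$. Then $|\log f-\log f'|\le2\Lambda\delta$. The logarithmic mean is at most the arithmetic mean, so $|f-f'|\le(f+f')\Lambda\delta$. Therefore
$$\|f'g_{\theta'}-fg_\theta\|\le\frac{f+f'}2G_2\delta+|f-f'|\,G\le(f+f')L\delta .$$
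Using $f+f'\le p_\theta+p_{\theta'}$, we get
$$\mathbb E\|\xi\|^2\le2L^2\delta^2\int\frac{(f+f')^2}{p_\theta+p_{\theta'}}\le2L^2\delta^2\int(f+f')\le4L^2\delta^2\kappa(M).\qquad∎$$

**Proof of Lemma 5.3.** Condition on $i$. We have $|F|\le(1+2n^4)^d\le e^H$. For $x\ge0$, $e^{-x}\le1-x+x\min\{1,x/2\}$. Apply this to the successive ratios of the normalizers $\sum_\theta\exp(-A^{-1}\sum_{s<t}X_s(\theta))$, take logarithms, and sum. For every $\theta^*\in F$, we obtain
$$\sum_t\langle y_t,X_t\rangle-\sum_tX_t(\theta^*)\le AH+\sum_t\sum_\theta y_t(\theta)X_t(\theta)\min\Big\{1,\frac{X_t(\theta)}{2A}\Big\}.$$

Given the past, $X_t(\theta)$ has mean $(\bar R-J(\theta))/(2\bar R)$. Write $\bar p_t=\sum_\theta y_t(\theta)p_\theta$. The $t$-th term of the last sum has conditional mean at most
$$\sum_\theta y_t(\theta)\int p_\theta\min\Big\{1,\frac{p_\theta}{A(p_{\theta_0}+\bar p_t)}\Big\}.$$
Dropping $\bar p_t$ bounds this by $\kappa(A)$. Dropping $p_{\theta_0}$ and using $\sum_\theta y_t(\theta)p_\theta^2\le\bar p_t\max_Fp_\theta$ bounds it by $C_{\rm cov}/A$. Hence
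$$\mathbb E\big[\max_FJ-J(\theta_1)\big]\le2\bar R\Big[\frac{AH}n+\min\Big\{\kappa(A),\frac{C_{\rm cov}}A\Big\}\Big].$$
The left side is also at most $2\bar R$. Rounding $A\in[1,n]$ up to $\mathcal D$ at most doubles the bracket, and the bracket exceeds $1$ when $A>n$. So some $A\in\mathcal D$ makes the left side at most $4\bar R\Gamma$.

Let $J_i=\sup_{B(\theta_0,ir)}J$. Then $J_i-\max_FJ\le\bar R\Lambda\varrho\le\bar R/n$ and $\sup_{B(\theta_1,r)}J\le J_{i+1}$. Since $i$ is uniform, $\mathbb E[J_{i+1}-J_i]\le2\bar R/n$. Adding these bounds and using $\Gamma\ge1/n$ completes the proof. ∎

## B. Proofs of the Upper Bounds in Section 6

**Proof of Theorem 6.1.** Rounding $M\in[1,n]$ up to $\mathcal D$ increases the bound by at most a constant factor. So assume $M\in\mathcal D\cup\{0\}$, and write $\kappa=\kappa(M)$. Take $A$ from Lemma 5.3 and set $\Delta=7\bar R\Gamma$. For the search-free variant, set $\Delta=2\bar R$.

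*Part (i): Estimation error.* We have $\|\hat\ell\|\le Gn$ and $\|\hat e_t\|\le2Gq\le2Gn$. Since $\zeta\le1/(4L)$, each step has length at most $Gn/L$. Thus $\theta_1,\dots,\theta_{n+1}\in B(\theta_1,r)$. It follows that $\mathbb E[J(\theta_{n+1})-J(\theta_1)]\le\Delta$ and $\mathbb E\|\hat\ell(\theta_t)-\ell(\theta_t)\|^2\le U$, where $U$ is the bound in Lemma 5.1.

Within each block of $q$ steps, $\hat e_t-e(\theta_t)$ is a sum of martingale differences. Lemma 5.2 therefore gives
$$\sum_{t=1}^n\mathbb E\|\hat e_t-e(\theta_t)\|^2\le\frac{nG^2\kappa}q+4L^2\kappa\zeta^2q\sum_{t=1}^n\mathbb E\|v_t\|^2 .\tag{3}$$

*Part (ii): Telescoping.* By smoothness,
$$J(\theta_{t+1})-J(\theta_t)\ge\frac\zeta2\Big[\|\nabla J(\theta_t)\|^2-\|v_t-\nabla J(\theta_t)\|^2+(1-L\zeta)\|v_t\|^2\Big].$$
By Fact 3.1, the squared error of $v_t$ is at most twice the sum of the squared errors of its two parts.

Let $j$ be the smallest element of $\mathcal D$ with $j\ge\sqrt{1+\kappa q}$, and take $\zeta=1/(4Lj)$. Then $8L^2\kappa\zeta^2q\le\frac12\le1-L\zeta$. After summing over $t$ and using (3), we may discard the terms in $\|v_t\|^2$. This leaves
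$$\frac1n\sum_t\mathbb E\|\nabla J(\theta_t)\|^2\le\frac{16L\Delta(1+\sqrt{\kappa q})}n+\frac{2G^2\kappa}q+2U .$$

*Part (iii): Tuning and selection.* The quantities $L\Delta\sqrt{\kappa q}/n$ and $G^2\kappa/q$ agree at $q^*=(\sqrt\kappa\,G^2n/(L\Delta))^{2/3}$, where both equal $(GL\Delta\kappa/n)^{2/3}$.

- If $1\le q^*\le n$, round it to $\mathcal D$.
- If $q^*<1$, take $q=1$. Both quantities are at most $L\Delta/n$.
- If $q^*>n$, take $q=n$. Both quantities are at most $G^2/n$.

So one deterministic configuration produces a candidate $\theta^\circ$ that satisfies the claimed bound.

Let $Z$ be the largest norm of an estimation error in step 2 of Algorithm 1. Then $\mathbb EZ^2\le N\cdot G^2/(nN)=G^2/n$. Finally, $\|\nabla J(\theta_{\rm OUT})\|\le\|\nabla J(\theta^\circ)\|+2Z$. ∎

**Lemma B.1 (Rate function).** The solutions of (2) exist, are unique, and satisfy $1\le K_n\le A_n\le n$. Moreover,
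$$\mathcal E_\psi(n)=\frac{K_n\bar\kappa(K_n)}n=\Big(\frac{\bar\kappa(A_n)}{K_n}\Big)^2\in[n^{-1},n^{-2/3}].\tag{4}$$
The product $n\mathcal E_\psi(n)$ is nondecreasing, and $\mathcal E_{\psi_H}(n)\le H\mathcal E_\psi(n)$ for $H\ge1$.

*Proof.* The function $\bar\kappa$ is continuous, nonincreasing, and equal to $1$ on $(0,1]$. The function $V(x)=x\bar\kappa(x)$ is nondecreasing. The equations (2) read $A/\bar\kappa(A)=n$ and $K^2V(K)=V(A_n)$. Their left sides are strictly increasing. Evaluating them at $A=1,n$ and at $K=1,A_n$ proves the first claim.

Substitution gives the identities in (4), and the range follows from $V(K_n)\ge1$ and $\bar\kappa\le1$. Both $A_n$ and $K_n$ are nondecreasing in $n$, and hence so is $n\mathcal E_\psi(n)=V(K_n)$.

Use primes for the quantities associated with $\psi_H$. For $\lambda\ge1$ we have $\bar\kappa(x/\lambda)\le\lambda\bar\kappa(x)$. Thus $n\bar\kappa'(\sqrt HA_n)\le\sqrt HA_n$, which gives $A_n'\le\sqrt HA_n$.

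If $K_n'\ge K_n$, then $\mathcal E_{\psi_H}=(A_n'/(nK_n'))^2\le H\mathcal E_\psi$. Otherwise, $n\mathcal E_{\psi_H}=V'(K_n')\le V'(K_n)\le HV(K_n)=Hn\mathcal E_\psi$. ∎

**Proof of Theorem 6.3.** The monotonicity properties of $\psi$ give $\min\{1,w/M\}\le\psi(w)/\psi(M)$. Hence $\kappa(M)\le\min\{1,1/\psi(M)\}$.

For the rest of this proof, let $\bar\kappa,A_n,K_n$ refer to $\psi_H$. Then $\kappa(x/H)\le\bar\kappa(x)$ for all $x>0$, and $\bar\kappa(x)=1$ for $x\le H$.

If $A_n\ge H$, choosing $A=A_n/H$ gives $\Gamma\le2\bar\kappa(A_n)$. If $A_n<H$, the same bound holds because $\Gamma\le1$.

Choose $M=K_n/H$ if $K_n\ge H$, and $M=0$ otherwise. In both cases,
$$\kappa(M)\le\bar\kappa(K_n),\qquad\frac{MH}n\le\frac{K_n}n\le\frac{A_n}n=\bar\kappa(A_n)\le\bar\kappa(K_n).$$
By (4) and $(GL\bar R)^{2/3}\le G^2+L\bar R$, each term in Theorem 6.1 is at most $C(G^2+L\bar R)\mathcal E_{\psi_H}(n)$. Lemma B.1 gives the second inequality. ∎

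**Proof of Corollary 6.5.** (a) Take $\psi(x)=(x/D)^{\beta-1}$. The equations (2) give
$$\bar\kappa(A_n)\le(D/n)^{1-1/\beta},\qquad K_n^{4-\beta}D^{\beta-1}\ge n\,\bar\kappa(A_n)^2 .$$
By (4),
$$\mathcal E_\psi(n)\le\Big(\frac{D^{\beta-1}\bar\kappa(A_n)^{2-\beta}}n\Big)^{\frac2{4-\beta}}\le\Big(\frac{D^{2(\beta-1)}}{n^{z-2}}\Big)^{2/z}.$$
Equality holds throughout when $n^{2-\beta}\ge D^{2+\beta}$, because then $A_n\ge K_n\ge D$.

Passing to $\psi_H$ replaces $D$ by $DH$, so Theorem 6.3 gives the upper bound. For the lower bound, apply Theorem 6.4 with $n$ equal to the stated complexity divided by a sufficiently large polylogarithmic factor. For small $\epsilon$, this $n$ lies in the equality range and is at most $\epsilon^{-3/2}$. In particular, $n^{C/d}$ is bounded.

(b) Let $D'$ be either $D$ or $C_{\rm cov}$. If $D'H\le n$, choosing $A=\sqrt{D'n/H}$ gives $\Gamma\le2\sqrt{D'H/n}$. Otherwise this bound is trivial. Theorem 6.1 with $M=0$ now gives error $\mathcal O((D'H)^{1/3}/n)$.

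(c) Let $\bar\kappa(x)=\min\{1,(DH/x)^{\beta-1}\}$, and let $K\in[1,\sqrt n]$ solve $K^3\bar\kappa(K)=n$. Choose $M=K/H$ if $K\ge H$, and $M=0$ otherwise. We have $(\bar\kappa(K)/n)^{2/3}=K\bar\kappa(K)/n=K^{-2}$, and both $1/n$ and $(K/n)^2$ are at most $K^{-2}$. So the error is $\mathcal O(K^{-2})$. The claim follows from $K^{4-\beta}(DH)^{\beta-1}\ge n$. ∎

## C. Proof of the Lower Bound (Theorem 6.4)

We hide all approximate stationary points at the end of a chain of secret keys. Knowing one key lets the learner gather information about the next, but this takes about $n/K_n$ trajectories. Rare states and randomly assigned actions limit what other trajectories reveal.

Hidden paths are a standard device (Aldous, 1983; Vavasis, 1993; Arjevani et al., 2023). Because $J$ is bounded, we must also hide its minima and saddle points. We use a periodic construction for this, as Hollender and Zampetakis (2023) do in the plane.

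Set
$$m=\min\{\lfloor(d-1)/4\rfloor,\lceil\log_2n\rceil\},\qquad Q=\lceil n^{26/m}\rceil,\qquad K=\lceil K_n\rceil,\qquad\eta=\sqrt{\mathcal E_\psi(n)} .$$
Then $K\le\min\{n,2K_n\}$ and $Q\le Cn^{C/d}$. We write "poly" for a quantity bounded by $C(Q\log(en))^C$. The policy will depend only on the first $4m+1$ coordinates of $\theta$.

The MDPs are indexed by sequences of keys $u=(u_1,\dots,u_K)$, where each $u_k$ belongs to $\mathcal U=\{1/Q,2/Q,\dots,1\}^m$.

### Part (i): The landscape

Fix smooth functions on $\mathbb R$ with bounded first and second derivatives, as follows.

- $\gamma$ equals $1$ on $(-\infty,\frac13]$ and $0$ on $[\frac23,\infty)$, with $\gamma'<0$ in between.
- $\rho$ takes values in $[0,1]$, equals $1$ on $[\frac13,\frac23]$, and vanishes outside $[\frac16,\frac56]$.
- $\sigma$ is nondecreasing, takes values in $[-3,3]$, and is the identity on $[-2,2]$. It acts coordinatewise on vectors.

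Let $P=C_0K$ for a large absolute constant $C_0$. Let $\varphi$ be smooth and even, with $\varphi(x+2P)=-\varphi(x)$. We require $\varphi'=0$ on $[0,1]$, $-1\le\varphi'\le0$ on $[1,2]$, and $\varphi(x)=P-x$ on $[2,P]$. On $[0,2]$, choose $\varphi'$ independently of $P$.

Tile $\mathbb R^{4m+1}$ by the cells $2P\mathbf z+[-P,P]^{4m+1}$, $\mathbf z\in\mathbb Z^{4m+1}$. In local coordinates $x=\theta-2P\mathbf z$, we have $\varphi(\theta_i)=(-1)^{\mathbf z_i}\varphi(x_i)$. Let $\varsigma$ be the majority sign among the numbers $(-1)^{\mathbf z_i}$. Call the first $2m+1$ local coordinates with that sign the *clock* $t\in\mathbb R$ and the two *registers* $x^{(0)},x^{(1)}\in\mathbb R^m$. Register indices are read modulo $2$.

For $k\in[K]$, define
$$\Delta_k=\|\sigma(x^{(k)})-u_k\|^2\le16m,\qquad I_k=\gamma(64Q^2\Delta_k),\qquad\tilde I_k=\gamma(32Q^2\Delta_k).$$
Set $\Delta_0=0$ and $I_0=\tilde I_0=1$. Note that $I_k>0$ implies $\tilde I_k=1$.

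For $0\le k\le K$, put $\alpha_k(t)=1-\gamma(t-k-2)$ and $\rho_k(t)=\rho(t-k-2)$. Let $Y(t)=\int_{-2}^t(1-\varphi')$. Within a cell, $Y=0$ for $t\le-2$ and $Y=2t$ for $t\ge2$. With $\delta=1/(128m\|\rho'\|_\infty)$, define
$$W=1-\alpha_0+\sum_{k=1}^K(\alpha_{k-1}-\alpha_k)I_k,$$
$$E_u=YW+\delta\sum_{k=0}^{K-1}\rho_k\Big[\tilde I_k(16m-\Delta_{k+1})+\tilde I_{k+1}(16m-\Delta_k)\Big].$$
The function $E_u$ is nonincreasing in each $\Delta_k$, is bounded by $CK$, and vanishes unless $t\in[-2,K+3]$.

Let $\chi=\prod_i\gamma(2|x_i|/P)$, where the product runs over all local coordinates except the clock. Define
$$F_u(\theta)=\sum_{i=1}^{4m+1}\varphi(\theta_i)+\varsigma\,\chi\,E_u .$$
Choose $C_0$ so that $P\ge12$, $P>K+4$ and $|E_u\,\partial_i\chi|\le\frac12$. The second term vanishes near the cell boundaries, so $F_u$ is smooth.

**Lemma C.1.** If $\|\nabla F_u(\theta)\|\le c/(mQ)$ for a small enough absolute constant $c$, then $t\in[K+2,K+3]$, $I_K>0$, and all local coordinates other than $t$ lie in $(-2,2)$.

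*Proof.* Suppose a coordinate other than the clock has $|x_i|\ge2$. The background sum contributes a derivative of magnitude $1$. The term $\varsigma\chi\,\partial_iE_u$ is zero or has the same sign, because $E_u$ is nonincreasing in each $\Delta_k$ and the keys lie in $[0,1]^m$. The cutoff contributes at most $\frac12$. Thus $|\partial_iF_u|\ge\frac12$, a contradiction.

So $\chi=1$ near $\theta$, and $\sigma$ is the identity on the registers. Write $\Phi=\varsigma F_u$. If $t\le2$, then $\partial_t\Phi=1$. If $t\ge K+3$, or if $t\ge K+2$ and $I_K=0$, then $\partial_t\Phi=-1$.

It remains to exclude $t\in[k+2,k+3]$ for $0\le k<K$. There $W=(1-\alpha_k)I_k+\alpha_kI_{k+1}$, and the choice of $\delta$ gives
$$\big|\partial_t\Phi-\big[-1+2W+2t\alpha_k'(I_{k+1}-I_k)\big]\big|\le\tfrac14.\tag{5}$$
For $j\in\{k,k+1\}\setminus\{0\}$, let $\lambda_j=-\partial E_u/\partial\Delta_j\ge0$. The gradient of $\Phi$ in register $j$ is
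$$2\lambda_j(u_j-x^{(j)})+\big(\varphi'(x^{(j)}_i)\big)_{i\in[m]}.$$
The second vector has nonnegative inner product with $u_j-x^{(j)}$. Hence
$$\|\nabla F_u\|\ge2\lambda_j\sqrt{\Delta_j}.\tag{6}$$

*Case $\alpha_k'\ne0$.* Here $\rho_k=1$. Let $\{j,j'\}=\{k,k+1\}$. We claim that $I_{j'}>0$ implies $I_j=1$. This is trivial for $j=0$. Otherwise $\tilde I_{j'}=1$ gives $\lambda_j\ge\delta$, and (6) gives $\sqrt{\Delta_j}\le1/(14Q)$ for small $c$. Thus $I_j=1$.

Applying the claim in both directions yields $I_k=I_{k+1}\in\{0,1\}$. By (5), $|\partial_t\Phi|\ge\frac34$, a contradiction.

*Case $\alpha_k'=0$.* Here $W=I_j$ for some $j\in\{k,k+1\}$. Since $|\partial_t\Phi|\le\frac14$, (5) forces $I_j\in[\frac14,\frac34]$. Thus $j\ne0$ and $\Delta_j\ge1/(192Q^2)$. Also $|\gamma'|$ is bounded away from zero where $\gamma\in[\frac14,\frac34]$, so $\lambda_j\ge c'Q^2$ for an absolute $c'>0$. This contradicts (6) for small $c$. ∎

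### Part (ii): Linear decomposition

Let $\mathcal V=\{0\}\cup([K]\times\mathcal U)$ be the set of *nodes*. The *true nodes* are $v_0=0$ and $v_k=(k,u_k)$.

There are $2m+3$ *channels*: channel $0$, and the pairs $(\iota,i)$ with $\iota=\pm1$ and $0\le i\le m$. Write $u_{k,0}=\|u_k\|^2/m$. Define coefficients in $[0,1]$ by
$$c_k^0=1,\qquad c_k^{(\iota,i)}=\begin{cases}u_{k+\iota,i}&\text{if }k+\iota\in[K],\\0&\text{otherwise.}\end{cases}$$

Assign every term of $F_u$ containing $I_k$ or $\tilde I_k$ to $v_k$, and assign the remaining terms to $v_0$. In the terms assigned to $v_k$, expand the squares $\Delta_{k\pm1}$. This gives
$$F_u=\sum_{k=0}^K\sum_jc_k^j\,f^j_{v_k},\tag{7}$$
where each smooth function $f_v^j$ is determined by $v$ and $j$ alone. There is $B=\text{poly}$ such that $f_v^0/K_n$, the functions $f_v^j$ with $j\ne0$, and their first two derivatives have norm at most $B/2$.

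Define *selectors* by $\phi_0\equiv1$ and, for $v=(k,u')$,
$$\phi_v=\gamma\big(16Q^2\|\sigma(x^{(k)})-u'\|^2\big)\;\gamma\big(|t-k-2|/3\big)\prod_i\gamma(|x_i|/P),$$
where the product again omits the clock. Each selector is smooth, has first and second derivatives bounded by poly, and equals $1$ on the support of every $f_v^j$.

Distinct keys are at distance at least $1/Q$. So at any $\theta$, at most one selector is nonzero for each $k$, and at most five are nonzero in total. Under the hypothesis of Lemma C.1, $\phi_{v_K}(\theta)=1$.

### Part (iii): The policy class and the MDPs

Let $c_\psi=(1-\psi(1))/40$. Give the channels the following parameters, where $\omega_j=(1-1/N_j)^K$.

| Channel | Probability $\varpi_j$ | Size $N_j$ | Scale $Z_j$ | Signal $\nu_j$ |
|---|---|---|---|---|
| $j=0$ | $c_\psi\bar\kappa(A_n)$ | $\lceil4A_n\rceil$ | $(2m+2)BK_n$ | $1/(4\omega_0)$ |
| $j\ne0$ | $c_\psi\bar\kappa(K_n)/(2m+2)$ | $\lceil4K_n\rceil$ | $B$ | $\eta/(4\omega_j\bar\kappa(K_n))$ |

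Since $N_j\ge2K$, we have $\omega_j\ge\frac12$. By (4), $\eta=\bar\kappa(A_n)/K_n\le\bar\kappa(K_n)$. Hence $\nu_j\le\frac12$ for all $j$.

**States and rewards.** With probability $\varpi_j$, the initial state is $(j,h)$, where $h:\mathcal V\to\{\pm1,\dots,\pm N_j\}$ is a fresh uniformly random function. The actions in this state are $\pm1,\dots,\pm N_j$. A common action set can be obtained by splitting actions into equally likely copies.

With the remaining probability, the initial state is a dummy state. The second state is $+1$ or $-1$, and the return equals its value. After the dummy state, the second state is uniform. The policy is uniform at the dummy state and at the second state.

**Policy.** Write $[a,a']=\mathbf 1\{a=a'\}-\mathbf 1\{a=-a'\}$ and $l=\lceil\log_2N_0\rceil+2$. Set
$$\pi_\theta(a|j,h)=\frac{1-\frac1{10}\sum_v\phi_v^l}{2N_j}+\frac1{20}\sum_v\Big(\phi_v^l\,\mathbf 1\{|a|=|h(v)|\}+\frac{f_v^j}{Z_j}[a,h(v)]\Big).$$
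This expression does not depend on $u$ and sums to one over $a$. Since $|f_v^j|/Z_j\le\phi_v^l/2$,
$$\pi_\theta(a|j,h)\ge\frac1{4N_j}+\frac1{40}\sum_{v:\,|h(v)|=|a|}\phi_v^l .\tag{8}$$

**Regularity.** The first two derivatives of $\phi_v^l$ and of $f_v^j/Z_j$ are bounded by $\text{poly}\cdot\phi_v^{l-2}$. Considering $\phi_v\ge\frac12$ and $\phi_v<\frac12$ separately gives $\phi_v^{l-2}\le4\phi_v^l+1/N_0$.

At most five nodes contribute, so (8) yields $\|\nabla\pi_\theta\|,\|\nabla^2\pi_\theta\|\le B'\pi_\theta$ for some $1\le B'=\text{poly}$. The rescaled class $\pi_{\theta/(2B')}$ therefore satisfies Assumption 2.1 with $L_1=L_2=1$. Rescaling divides gradients of $J$ by $2B'$, so we work in the original coordinates until the end.

**Tail condition.** By (8), every IW in channel $j$ is at most $4N_j$. In the dummy state it equals $1$. Using $\psi(20x)\le20\psi(x)$ and $\bar\kappa\psi\le1$,
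$$\mathbb E_{p_\theta}\psi(p_\theta/p_{\theta'})\le\psi(1)+c_\psi\bar\kappa(A_n)\psi(20A_n)+c_\psi\bar\kappa(K_n)\psi(20K_n)\le\psi(1)+40c_\psi=1 .$$
This proves claim 1 of the theorem.

**Transitions.** Suppose action $a$ is taken in state $(j,h)$. If exactly one true node $v_k$ has $|h(v_k)|=|a|$, the second state has mean
$$\mu_u(a)=\nu_j\,c_k^j\,[a,h(v_k)].$$
Otherwise its mean is $\mu_u(a)=0$.

The function $\mu_u$ is odd in $a$. So the expected return in state $(j,h)$ is $\frac1{10Z_j}\sum_vf_v^j\,\mu_u(h(v))$. Averaged over $h$, the quantity $\mu_u(h(v_k))$ equals $\nu_j\omega_jc_k^j$. For any other node $v$, the value $h(v)$ is uniform and independent of the function $\mu_u$, so the average is zero.

The parameters make $\varpi_j\nu_j\omega_j/Z_j$ the same in every channel. By (7),
$$J_u=\frac{c_\psi\,\eta}{80(m+1)B}\,F_u .\tag{9}$$

### Part (iv): The last key stays hidden

Draw the keys independently and uniformly from $\mathcal U$. Say that a behavioral policy *targets* a node $v$ if $\Pr(|a|=|h(v)|\mid j)>2/N_j$ in some channel $j$.

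**Few nodes are targeted.** Fix a channel, and consider functions of $(h,b)$, $b\in[N_j]$, with inner product $\langle f,f'\rangle=\mathbb E_h\sum_bf(h,b)f'(h,b)$. The functions $\mathbf 1\{|h(v)|=b\}-1/N_j$, $v\in\mathcal V$, are orthogonal and have norm at most $1$.

The function $\Pr(|a|=b\mid j,h)$ also has norm at most $1$. Its inner product with the function for $v$ is $\Pr(|a|=|h(v)|\mid j)-1/N_j$. By Bessel's inequality, a policy targets at most $N_j^2\le25n^2$ nodes through this channel.

Treat the output as round $n+1$. This round targets the node $v=(K,u')$ with $\phi_v(\theta_{\rm OUT})>0$, if there is one. Over all rounds, at most $25(2m+3)n^3+1\le126mn^3$ nodes are targeted.

**Bad events.** For $k\in[K]$, let $T_k$ be the first round that targets $v_k$, or $\infty$ if there is none. Set $T_0=0$, $T_{K+1}=\infty$ and $n_0=(n+1)/K$. Put $S_k=\min\{T_{k-1},T_{k+1}\}$ and
$$\mathcal B_k=\big\{T_k\le\min\{n+1,\ S_k+n_0\}\big\}.$$

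Suppose that no $\mathcal B_k$ occurs and that $T_K\le n+1$. Then $T_K>T_{K-1}+n_0$. Backward induction gives $T_k>T_{k-1}+n_0$ for every $k$. Thus $T_K>Kn_0=n+1$, a contradiction. Hence
$$\Pr(T_K\le n+1)\le\sum_{k=1}^K\Pr(\mathcal B_k).\tag{10}$$

**Change of measure.** Fix $k$ and $u$. Form a reference MDP by deleting $v_k$ from the list of true nodes and setting to zero every coefficient that depends on $u_k$. The resulting law $\mathbb Q$ of the interaction does not depend on $u_k$.

The two transition means can differ only if $|a|=|h(v_k)|$, or if $j\ne0$ and $|a|=|h(v)|$ for a true node $v\in\{v_{k-1},v_{k+1}\}$. Both means lie in $[-\nu_j,\nu_j]$. So the $\chi^2$-divergence between the two laws of the second state is at most $4\nu_j^2/(1-\nu_j^2)\le6\nu_j^2$. By (2) and (4),
$$6\varpi_0\nu_0^2\le\frac{3A_n}{2n},\qquad\sum_{j\ne0}6\varpi_j\nu_j^2\le\frac{3\eta^2}{2\bar\kappa(K_n)}=\frac{3K_n}{2n}.$$

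Stop the interaction at round $T^*=\min\{T_k,\,n+1,\,\lfloor S_k+n_0\rfloor\}$, after that round's policy or output is chosen and before any trajectory is drawn. The stopped history, including the algorithm's random seed, determines $\mathcal B_k$.

Let $\chi_s^2$ be the conditional $\chi^2$-divergence of the trajectory in round $s$. For $s<T^*$, the node $v_k$ is not targeted. The contributions to $\chi_s^2$ are bounded as follows.

- Channel $0$ contributes at most $\frac{3A_n}{2n}\cdot\frac2{N_0}\le\frac1n$.
- If $s<S_k$, neither neighbor is targeted, and the other channels contribute at most $\frac{3K_n}{2n}\cdot\frac6{4K_n}\le\frac3n$.
- In the at most $n_0$ remaining rounds, the other channels contribute at most $\frac{3K_n}{2n}$ per round.

Therefore $\sum_{s<T^*}\chi_s^2\le1+3+3=7$ along every history.

Under $\mathbb Q$, the squared likelihood ratio divided by the running product of the factors $1+\chi_s^2$ is a martingale of mean one. So the likelihood ratio of the stopped history has second moment at most $e^7$. By Cauchy–Schwarz,
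$$\Pr\nolimits_u(\mathcal B_k)\le e^{7/2}\,\mathbb Q(T_k\le n+1)^{1/2}.$$
Under $\mathbb Q$, the law of the set of targeted nodes does not depend on $u_k$. Averaging over $u$ and using Jensen's inequality gives
$$\Pr(\mathcal B_k)\le\Big(\frac{126\,e^7mn^3}{Q^m}\Big)^{1/2}\le\frac1{2n}.$$
The last step uses $Q^m\ge n^{26}\ge2^{20}n^6$ and $m\le n$.

**Conclusion.** By (10) and $K\le n$, we have $\phi_{v_K}(\theta_{\rm OUT})=0$ with probability at least $\frac12$. On this event, Lemma C.1 gives $\|\nabla F_u(\theta_{\rm OUT})\|>c/(mQ)$. By (9), and after the rescaling, some $u$ satisfies
$$\mathbb E\|\nabla J_u(\theta_{\rm OUT})\|^2\ge\frac{c_\psi^2\,\eta^2}{\text{poly}} .$$
Since $\eta^2=\mathcal E_\psi(n)$ and $Q\le Cn^{C/d}$, this proves claim 2. ∎
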